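# A SHORT PROOF OF CONSISTENCY FOR LOCALIZED CROSS VALIDATION

Claude

*Autonomous unpublished manuscript*

Yang (2008) showed that cross validation restricted to a neighborhood of a point selects the locally better of two regression procedures with probability tending to one. We prove this theorem by applying Chebyshev's inequality once, to the difference of the two validation scores. The argument also shows that the theorem's fourth-moment condition, and the splitting requirement attached to it, can be deleted.

## 1. INTRODUCTION

Two regression procedures may rank differently in different parts of the predictor space. To choose between them at a point $x_0$, Yang (2008) proposed scoring them only on the test observations near $x_0$. His main result, Theorem 1 of that paper, states that this choice is consistent.

The original proof follows Yang (2007) and controls four random quantities in turn. The noise term is handled by Chebyshev's inequality, given the test predictors. The two empirical losses and the number of test points near $x_0$ each take an application of Bernstein's inequality. Two auxiliary sequences and five rate requirements then connect these bounds.

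None of the four quantities needs its own bound. A splitting is decided by the sign of one sum, whose terms are independent and identically distributed (i.i.d.) given the training data, provided that test points outside the neighborhood are kept as zero terms. Each term is a difference of two squares. Factoring it bounds its second moment by a multiple of the larger local loss, and its mean is at least a fixed fraction of that loss. Chebyshev's inequality does the rest.

The setting is as follows. The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d., with $X_i\in R^d$ and
$$Y_i=f(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad E(\varepsilon_i^2\mid X_i)\le\sigma^2<\infty .$$
This includes the model of Yang (2008), in which $\varepsilon_i$ is independent of $X_i$. For $j=1,2$, procedure $\delta_j$ produces an estimator $\hat f_{j,m}$ from a sample of size $m$.

Section 2 states the theorem and relates the argument to earlier work. Section 3 examines the hypotheses, and Section 4 concludes. The proof is in the Appendix and does not depend on Section 3.

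## 2. CONSISTENCY OF LOCALIZED CROSS VALIDATION

Let $B(x_0;r)$ be the euclidean ball with center $x_0$ and radius $r$. Localized cross validation (L-CV) permutes the data, fits both procedures to the first $n_1$ observations, and tests them on the other $n_2=n-n_1$. The splitting is won by the procedure with the smaller average squared prediction error over the test points in $B(x_0;r_n)$.

This is done for any finite, nonempty collection of permutations chosen independently of the data, and the procedure with more wins is selected. Ties, and splittings with no test point in the ball, may be resolved in any way.

Write
$$\|g\|_{s,r}=\big\{E\big(|g(X)|^s\mid X\in B(x_0;r)\big)\big\}^{1/s},\qquad L_j(m,r)=\|f-\hat f_{j,m}\|_{2,r}^2,$$
where the expectation is over a new predictor $X$ only. Given positive numbers $\eta_m$, call a sequence $\tilde\eta_m$ *admissible* if it is nonincreasing and $0<\tilde\eta_m\le\eta_m$. The following definitions and conditions are those of Yang (2008).

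DEFINITION 1. *We call $\delta_1$ locally better than $\delta_2$ if, given an admissible sequence and $\epsilon\in(0,1)$, some $c_\epsilon>0$ satisfies*
$$P\big(L_2(m,\tilde\eta_m)\ge(1+c_\epsilon)L_1(m,\tilde\eta_m)\big)\ge1-\epsilon\quad\text{for all large }m.\tag{1}$$

DEFINITION 2. *We say that $\delta_j$ has exact local rate $a_m$ if, given an admissible sequence and $\epsilon\in(0,1)$, we have $L_j(m,\tilde\eta_m)=O_p(a_m)$ and some $c_\epsilon>0$ satisfies*
$$P\big(L_j(m,\tilde\eta_m)\ge c_\epsilon a_m\big)\ge1-\epsilon\quad\text{for all large }m.\tag{2}$$

Assume that $\delta_1$ and $\delta_2$ have exact local rates $p_m$ and $q_m$, both positive and nonincreasing. Yang (2008) defines these rates for $L_j$, as above, but his proof treats them as rates for $L_j^{1/2}$. Our proof covers both readings.

*Condition 1.* For some positive numbers $A_m$, $\|f-\hat f_{j,m}\|_\infty=O_p(A_m)$, $j=1,2$.

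*Condition 2.* One of the two procedures is locally better than the other.

*Condition 3.* For some positive numbers $M_m$ and every admissible sequence,
$$\|f-\hat f_{j,m}\|_{4,\tilde\eta_m}\big/\|f-\hat f_{j,m}\|_{2,\tilde\eta_m}=O_p(M_m),\qquad j=1,2.$$

The original proof relies on three conventions that its theorem does not list. We adopt the same three, and Section 3.1 shows that none can be omitted.

(a) The training size $n_1$ tends to infinity with $n$.

(b) For some $\kappa>0$, $P(X\in B(x_0;r_n))\ge\kappa r_n^d$. Yang (2008) obtains this just before his (A.10), by assuming that the density of $X$ is bounded away from zero near $x_0$.

(c) The requirement $r_n\le\eta_n$ places the validation radius within the scope of the definitions. That is, the assumed bounds (1) and (2) apply, for large $n$, at sample size $n_1$ and radius $r_n$.

THEOREM 1. *Suppose that Conditions 1–3 hold and that*
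$$\text{(i) }\ n_2r_n^dM_{n_1}^{-4}\to\infty,\qquad \text{(ii) }\ \frac{\sqrt{n_2r_n^d}\,\max(p_{n_1},q_{n_1})}{1+A_{n_1}}\to\infty,\qquad \text{(iii) }\ r_n\le\eta_n .$$
*Then the probability that L-CV selects the locally better procedure tends to one. The conclusion remains true if Condition 3 and requirement (i) are deleted.*

Without its last sentence, this is Theorem 1 of Yang (2008).

The closest later result is Theorem 1 of Zhang, Ding, and Yang (2023), on cross validation (CV) with a general weight function such as the normalized indicator of a ball. It dispenses with Condition 1 but keeps the analogues of Condition 3 and of both rate requirements. To apply it under Definition 1, one must also choose a deterministic sequence of relative gaps that tends to zero slowly enough. The proof here uses one rate requirement, no fourth-moment ratio, and no auxiliary sequence.

For global comparisons, Lei (2025, Sect. 3.1) streamlines and strengthens the result of Yang (2007) for $K$-fold CV. Zheng, Xu, and Yang (2026, Thm. 1) extend that result to perturbed predictors, keeping both the sup-norm and the fourth-moment conditions. Our comparison with the papers after 2008 concerns their stated results and is not a line-by-line comparison of proofs.

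The ingredients of the proof are known. Bounding the second moment of a difference of squared errors by a multiple of the $L_2$ loss is classical in least squares theory (see, e.g., Barron, 1991; Lee, Bartlett, and Williamson, 1996; Györfi, Kohler, Krzyżak, and Walk, 2002, Ch. 7). The score difference is treated as a single sum by Zhou, Li, Yao, and Huang (2026, Thm. 1), who compare two fixed fits locally. It is treated in the same way by Zheng et al. (2026, Thm. 4), who assume that the variance of its average is negligible relative to its squared mean. The passage from one splitting to a vote is due to Yang (2007, Thm. 2). What we add is the observation that the classical moment bound, with the indicator of the ball left inside the summand, proves the whole localized theorem.

## 3. THE ROLE OF THE HYPOTHESES

In the examples of this section, $d=1$, $x_0=0$, $f=0$, and $n_1=\lfloor n/2\rfloor$.

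### 3.1. The Three Conventions

Convention (a) is needed because the conditions say nothing about any fixed training size.

For (b), let $X$ have density $|x|$ on $[-1,1]$, and take $\hat f_{1,m}=1$, $\hat f_{2,m}=2$, $\eta_m=1$, and $r_n=n^{-2/3}$. All other hypotheses hold with $p_m=q_m=A_m=M_m=1$. The ball contains an observation with probability at most $nr_n^2\to0$, so L-CV cannot distinguish this case from the one with the procedures interchanged.

For (c), let $X$ be uniform on $[-1,1]$ and $\hat f_{2,m}=2$. Let $\hat f_{1,m}$ equal 1 on $[-1/2,1/2]$ and 4 elsewhere. Take $\eta_1=1/2$ and $\eta_n=r_n=1$ for $n\ge2$. No admissible sequence exceeds $1/2$, so $\delta_1$ is locally better, and all other hypotheses hold as before. At radius 1, however, the losses are $8.5$ and $4$, and L-CV selects $\delta_2$ with probability tending to one.

Convention (c) follows from (a) and (iii) in the usual situation, where $\eta_m$ is nonincreasing and $r_n$ either is nonincreasing or tends to zero. To see this, suppose that one of the bounds fails at $(n_1,r_n)$ for some $\epsilon$, whatever the constant. We can then choose $n(1)<n(2)<\cdots$ so that it fails at $n(k)$ with constant $1/k$, the training sizes $m_k$ increase strictly, and $r_{n(k)}$ is nonincreasing. Put $m_0=0$ and $\tilde\eta_m=r_{n(k)}$ for $m_{k-1}<m\le m_k$. This sequence is admissible, because $r_{n(k)}\le\eta_{n(k)}\le\eta_m$. It contradicts (1) or (2) for large $k$.

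### 3.2. The Fourth-Moment Condition

Deleting Condition 3 and (i) strictly enlarges the scope of the theorem. Let $X$ be uniform on $[-1,1]$, let $\eta_n=r_n=1$, and take
$$\hat f_{1,m}(x)=m^{-1}+I_{\{x\ge1-m^{-2}\}},\qquad \hat f_{2,m}(x)=1 .$$
For all $r\le1$ we have $m^{-2}\le L_1(m,r)\le3m^{-2}$ and $L_2(m,r)=1$. Thus Conditions 1 and 2 and requirements (ii) and (iii) hold with $p_m=m^{-2}$ and $q_m=A_m=1$. On the other hand, $\|\hat f_{1,m}\|_{4,1}^4\ge m^{-2}/2$. Condition 3 therefore forces $M_m^4$ to be at least of order $m^2$, and (i) fails.

## 4. CONCLUDING REMARKS

The proof yields a finite-sample bound, (A.2), on the probability that a splitting favors the wrong fit. Localization enters that bound only through the expected number of test points in the ball, so the ball may be replaced by any set of positive probability. Taking the whole predictor space gives the global consistency theorems of Yang (2007) for i.i.d. observations, again without the fourth-moment condition.

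## APPENDIX

**Proof of Theorem 1.** Label the procedures so that $\delta_1$ is the better one, and consider one splitting. Put
$$B=B(x_0;r_n),\quad \pi=P(X\in B),\quad g_j=f-\hat f_{j,n_1},\quad L_j=\|g_j\|_{2,r_n}^2,\quad S=\max_j\|g_j\|_\infty .$$
For a test observation, with $g_1$ and $g_2$ evaluated at $X_i$, let
$$D_i=I_{\{X_i\in B\}}\big[(g_2+\varepsilon_i)^2-(g_1+\varepsilon_i)^2\big]=I_{\{X_i\in B\}}(g_2-g_1)(g_1+g_2+2\varepsilon_i).$$
Let $T$ be the sum of all $n_2$ terms $D_i$. If $T>0$, then the ball contains a test point and $\delta_1$ wins the splitting.

Condition on the training data $Z$, and suppose that $S<\infty$ and $L_1<L_2$. The $D_i$ are then i.i.d. Since $E\{(g_1+g_2+2\varepsilon_i)^2\mid Z,X_i\}\le4(S^2+\sigma^2)$ and $\|g_2-g_1\|_{2,r_n}^2\le4L_2$,
$$E(D_i\mid Z)=\pi(L_2-L_1),\qquad E(D_i^2\mid Z)\le16(S^2+\sigma^2)\,\pi L_2 .\tag{A.1}$$
Chebyshev's inequality gives
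$$P(T\le0\mid Z)\le\frac{E(D_i^2\mid Z)}{n_2\{E(D_i\mid Z)\}^2}\le\frac{16(S^2+\sigma^2)}{n_2\pi L_2\,(1-L_1/L_2)^2}.\tag{A.2}$$

Fix $\epsilon>0$ and write $s_n=\max(p_{n_1},q_{n_1})$. There is a $c\in(0,1)$ such that, for large $n$, with probability at least $1-\epsilon$,
$$L_1\le(1-c)L_2,\qquad L_2=\max(L_1,L_2)\ge c\,s_n^2,\qquad S\le A_{n_1}/c .$$
These come from (1), (2), and Condition 1, respectively. The middle bound is immediate if the rates refer to $L_j^{1/2}$. If they refer to $L_j$, it follows because $s_n\ge s_n^2/\max(p_1,q_1)$. Substituting the three bounds and $\pi\ge\kappa r_n^d$ into (A.2), we obtain
$$P(T\le0)\le\epsilon+\frac{16(A_{n_1}^2+\sigma^2)}{c^5\kappa\,n_2r_n^d\,s_n^2}.$$
The last term tends to zero by (ii). As $\epsilon$ is arbitrary, $P(T\le0)\to0$.

Finally, let $V$ be the fraction of the splittings with $T\le0$. The observations are i.i.d. and the permutations are independent of them, so $EV=P(T\le0)$. By Markov's inequality,
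$$P(\delta_1\text{ is not selected})\le P(V\ge1/2)\le2P(T\le0)\to0 .$$
Neither Condition 3 nor requirement (i) has been used. ■
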